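\documentclass{article}
\usepackage[a4paper,left=2cm,right=2cm,top=2cm,bottom=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\tM}{\widetilde{M}}
\DeclareMathOperator{\tr}{tr}

\title{A Short Regret Analysis for Low-rank Episodic Linear Quadratic Regulators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wang and Yang (2020) combined optimism with principal component analysis to control an unknown linear quadratic system of rank $m$. They bounded the regret over $K$ episodes by $\widetilde{\mathcal O}((H^{5/2}+m^{3/2}H)\sqrt K)$, where $H$ is the horizon. We give a short, self-contained analysis of their algorithm, which yields the rate $\widetilde{\mathcal O}(H^2\sqrt{mK})$ and hence theirs. The proof works in the true subspace and uses one elementary self-normalized inequality for both the subspace estimate and the regression. We also make explicit an additive burn-in term. It disappears for normalized dynamics and an exploratory warm-up, and an example shows that it is necessary in general.
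\end{abstract}

\section{Introduction}

In the Linear Quadratic Regulator (LQR) problem, a state $x\in\R^d$ moves to $Ax+Bu+w$ under a control $u$ and a noise $w$, and each step has a quadratic cost. An agent who does not know $M=[A\;\;B]$ has to learn it while acting. The cost paid in excess of the optimal policy is the \emph{regret}. General regret bounds grow polynomially with $d$, which is wasteful when the dynamics act on a subspace of dimension $m\ll d$.

For this situation, \citet{wy} estimate the subspace by principal component analysis (PCA), run least squares inside the estimate, and act optimistically. Their main theorem bounds the regret over $K$ episodes of length $H$ by
\begin{equation}\label{eq:wy}
\mathcal O\Big(\big(H^{5/2}+m^{3/2}H\big)\sqrt K\,\mathrm{polylog}(dHK/\delta)\Big).
\end{equation}
Their proof uses the matrix Chernoff and matrix Azuma inequalities, the Davis--Kahan theorem, a self-normalized bound built from degenerate Gaussian mixtures, and a comparison of every estimated subspace with the last one. This suggests a question.

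\begin{center}
\emph{Can the algorithm be analyzed without following the estimated subspace as it moves?}
\end{center}

It can. Three observations do the work.
\begin{enumerate}
\item The empirical second moment of the states is a rank-$m$ matrix, plus a multiple of the identity, plus one martingale. The PCA error can be read off from the Frobenius norm of that martingale.
\item Unit vectors of the estimated subspace leave the true subspace by about $k^{-1/2}$ after $k$ episodes. So the analysis can afford a \emph{deterministic} regularizer of size about $k$ on the complement of the true subspace. With it, the ordinary self-normalized bound in the full space has no dependence on $d$.
\item Every model in the confidence region fits the past data and nearly vanishes off the true subspace. One potential function on the true subspace then controls both the prediction errors and the size of the states.
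\end{enumerate}

One qualification is needed. Under the assumptions of \citet{wy} alone, we prove \eqref{eq:wy} with an additive term $e^{\mathcal O(H)}\mathrm{polylog}(d/\delta)$, which is absorbed when $K$ is large. Some such term is necessary, because the warm-up may run an unstable system in open loop (Appendix~\ref{app:example}). Under the normalization $\|M_*\|\le1$ used in their appendix, and with an exploratory warm-up, we prove \eqref{eq:wy} over their whole range of $K$.

\textbf{Related works.}
The only earlier analysis of this algorithm that we know is that of \citet{wy}, which builds on the use of PCA in linear bandits by \citet{lale}. We keep its division into a confidence part and a regret part, and use none of its lemmas. We also avoid two steps there that need repair. Their Appendix~E projects past regressors by the latest PCA projection, after which the regressors are no longer predictable. Their Appendix~C.1 bounds the states by letting a confidence radius tend to zero, although that radius is at least one.

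Our tools have known sources. Optimism for LQR, and the idea of bounding states by showing that large prediction errors are rare, appear in \citet{as}. Lemma~\ref{lem:sn} is the inequality of \citet{aps} for bounded vector noise. We prove it by the rank-one recursion of \citet{dhk}; see also \citet{jk}. Lemma~\ref{lem:pot} is the usual elliptical potential argument from these works. Regularizing heavily outside a subspace is the idea of LowOFUL \citep{jun}, following \citet{valko}. There the regularizer is part of the algorithm, whereas here it is built from the unknown subspace and occurs only in the proof. The end of the proof of Lemma~\ref{lem:pca} is an easy case of the argument of \citet{dk}.

In other settings, \citet{perdomo} give dimension-free regret bounds for an explore-then-commit controller, \citet{agarwal} study principal component regression with adaptive data, and \citet{ch} show that an exponential burn-in is unavoidable without a stabilizing controller.

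\section{Preliminaries and Notations}

We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms. Episode $k$ has observed states $x_{k,1},\dots,x_{k,H}\in\R^d$, where $H\ge2$, and controls $u_{k,h}\in\R^{d_u}$. They satisfy
\[
x_{k,h+1}=M_*z_{k,h}+w_{k,h},\qquad z_{k,h}:=\begin{bmatrix}x_{k,h}\\u_{k,h}\end{bmatrix},\qquad M_*=[A_*\;\;B_*],\qquad 1\le h<H.
\]
Step $h<H$ costs $x^\top Q_hx+u^\top R_hu$ and the last state costs $x^\top Q_Hx$, for known positive definite $Q_h,R_h$. Let $J^\pi(M,x)$ be the expected cost of an episode started at $x$ under policy $\pi$ and dynamics $M=[A\;\;B]$. Let $J^*(M,x)$ be its minimum over $\pi$.

By dynamic programming \citep[Chapter~4]{bertsekas}, the optimal policy is $u=\cK_h(M)x$, where $\Psi_H=Q_H$ and
\begin{equation}\label{eq:ric}
\begin{aligned}
\cK_h&=-(R_h+B^\top\Psi_{h+1}B)^{-1}B^\top\Psi_{h+1}A,\\
\Psi_h&=Q_h+\cK_h^\top R_h\cK_h+(A+B\cK_h)^\top\Psi_{h+1}(A+B\cK_h).
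\end{aligned}
\end{equation}
The optimal noiseless cost from state $x$ at step $h$ is $x^\top\Psi_hx$. With noise covariance $\sigma^2I$, we have $J^*(M,x)=x^\top\Psi_1x+\sigma^2\sum_{h=2}^H\tr\Psi_h$.

\textbf{Controllable Subspace.}
The system is \emph{rank-$m$ controllable} if some orthogonal projection $P_*$ of rank $m$ satisfies $A_*=P_*A_*P_*$ and $B_*=P_*B_*$, and the restriction of the system to the range of $P_*$ is controllable. We use only that
\[
M_*=P_*M_*=M_*\Pi_*,\qquad\text{where }\Pi_*:=\mathrm{diag}(P_*,I_{d_u}).
\]

\textbf{Performance Measure.}
If $\pi_k$ is the policy of episode $k$, the regret is
\[
\Reg(K):=\sum_{k=1}^K\big(J^{\pi_k}(M_*,x_{k,1})-J^*(M_*,x_{k,1})\big).
\]

\section{Learning with Low-rank Structure}

The assumptions below are those of \citet{wy}. We omit three parts of their first assumption that we do not need: a bound on $\cK_h(M_*)$, a Lipschitz property of $\cK_h$, and the inequality $2C_w+r\le1$.

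\begin{assumption}[Stability]\label{a1}
There are $C\ge1$ and $r,C_w\in(0,1)$ such that $\|M_*\|\le C$, $\|A_*+B_*\cK_h(M_*)\|\le r$, $|w_{k,h}|\le C_w$ and $|x_{k,1}|\le1$ for all $k,h$.
\end{assumption}

\begin{assumption}[Rank]
The system $M_*$ is rank-$m$ controllable.
\end{assumption}

\begin{assumption}[Noise]
Each $w_{k,h}$ is independent of the past, with mean zero and covariance $\sigma^2I$.
\end{assumption}

\begin{assumption}[Initial Distribution]\label{a4}
The noiseless starting states $y_{k,1}$ are drawn independently of the past from a fixed distribution on the range of $P_*$, and $\E\,y_{k,1}y_{k,1}^\top\succeq\lambda P_*$ for some $\lambda>0$.
\end{assumption}

That the noiseless states lie in the range of $P_*$ is part of their model (see their Appendix~D). The agent observes $x_{k,1}=y_{k,1}+w_{k,0}$. The vectors $w_{k,0}$ may be noises like the others, or they may all be zero. Put $y_{k,h+1}:=M_*z_{k,h}$, so that $x_{k,h}=y_{k,h}+w_{k,h-1}$ for every $h$. This identity and a trace in Assumption~\ref{a4} give
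\begin{equation}\label{eq:basic}
|(I-\Pi_*)z_{k,h}|\le1\qquad\text{and}\qquad m\lambda\le1.
\end{equation}

\textbf{Constants.}
As in \citet{wy}, the scales of the costs are absorbed into constants, and $d_u=\mathcal O(m)$. Precisely, $C$ also bounds $\|Q_h\|$, $\|R_h\|$, $\|R_h^{-1}\|$, $d_u/m$ and the norms of the warm-up controls. A \emph{constant} depends only on $C$, $r$, $C_w$ and the parameter $\kappa$ below. The letter $c$ denotes constants that may change from line to line, and $a\lesssim b$ means $a\le cb$. The bound \eqref{eq:wy} also treats $\lambda$ as a constant. Since $m\lambda\le1$, we keep $\lambda$ visible.

\subsection{Online Control Design}

We recall the algorithm. Let $X_k$, $Z_k$, $W_k$ and $X_k^+$ have columns $x_{j,h}$, $z_{j,h}$, $w_{j,h}$ and $x_{j,h+1}$, for $j<k$ and $h<H$. Thus $X_k^+=M_*Z_k+W_k$. Let $P_k$ project onto the top $m$ eigenvectors of $X_{k-1}X_{k-1}^\top$, and set
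\[
\Pi_k:=\mathrm{diag}(P_k,I_{d_u}),\qquad V_k:=\Pi_k(Z_kZ_k^\top+I)\Pi_k,\qquad M_k:=P_kX_k^+Z_k^\top\Pi_kV_k^\dagger.
\]
With $\ell:=\log(d/\delta)$ and $C_{\max}:=4C_w+2\sqrt2C_w^2$, the parameters are
\begin{gather*}
K_{\min}:=2\max\Big\{\frac{H^4\log^4(m/\delta)}{\lambda^4},\frac{C_{\max}^2H\ell}{\lambda^2}\Big\},\qquad
G_k:=\frac{C_{\max}\sqrt{Hk\ell}}{k\lambda-k^{3/4}H\log(m/\delta)-C_{\max}\sqrt{Hk\ell}},\\
\beta_k:=1+4C^2G_k^2Hk+m^2C_w^2\log\big(\delta^{-1}\sqrt{1+HkC^2/m}\big).
\end{gather*}
The confidence region of their Section~3.1 is $\cC^{(k)}:=\{M\in\cC_*:f_k(M)\le\kappa\}$, where
\begin{gather*}
\cC_*:=\big\{M:\ \|M\|\le C\text{ and }\|A+B\cK_h(M)\|\le r\text{ for all }h<H\big\},\\
f_k(M):=\max\big\{G_k^{-1}\|(M-M_k)(I-\Pi_k)\|,\ \beta_k^{-1/2}\|(M-M_k)V_k^{1/2}\|\big\}.
\end{gather*}
Here $\kappa$ names the constant factor that they leave implicit in the radii.

\medskip\noindent\textbf{Algorithm 1.}
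In the warm-up episodes $k\le K_0$, play bounded random controls, independently of the states. In each later episode, choose $\tM_k\in\cC^{(k)}$ minimizing $J^*(M,x_{k,1})$, and play $u_{k,h}=\cK_h(\tM_k)x_{k,h}$.
\medskip

Wang and Yang take $K_0=K_{\min}$. We allow any $K_0\in[K_{\min},\ell K_{\min}]$. Write $\Delta_k:=\tM_k-M_*$.

\subsection{Well-definedness of the Control}

The original description leaves two cases undefined. If the denominator of $G_k$ is not positive, we take $G_k=\infty$. If $\cC^{(k)}$ is empty, we let $\tM_k$ minimize $f_k$ over $\cC_*$. The set $\cC_*$ is compact and contains $M_*$. So $\tM_k$ always exists, and
\begin{equation}\label{eq:choice}
\tM_k\in\cC_*,\qquad f_k(\tM_k)\le\max\{\kappa,f_k(M_*)\}.
\end{equation}
The following deterministic bounds are proved in Appendix~\ref{app:bdd}.

\begin{lemma}\label{lem:bdd}
There are constants $c$ and $c_1$, independent of $\kappa$, such that:
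\begin{enumerate}
\item[(i)] $\|\Psi_h(M)\|\le c$ and $\|\cK_h(M)\|\le c$ for all $M\in\cC_*$;
\item[(ii)] $1+|z_{k,h}|^2\le\rho:=e^{cH}$ for all $k,h$;
\item[(iii)] if $k>K_0$ and $|\Delta_kz_{k,i}|\le1$ for all $i<h$, then $|z_{k,h}|^2\le c_1$;
\item[(iv)] if $k\le K_0$ and $\|M_*\|\le1$, then $|z_{k,h}|^2\le c_1$.
\end{enumerate}
\end{lemma}

\section{Regret Analysis}

Wang and Yang do not specify the law of the warm-up controls. Call the warm-up \emph{exploratory} if its controls are i.i.d.\ and centered with covariance $\succeq I/(Cd_u)$, and $K_0=\max\{K_{\min},H^3\ell/\lambda^3\}$. Controls uniform on the unit sphere qualify. This $K_0$ equals $K_{\min}$ whenever $\log d\le H\log^4(m/\delta)/\lambda$. For larger $d$, it exceeds $K_{\min}$ by a factor of at most $\ell$.

\begin{theorem}\label{thm}
Let Assumptions~\ref{a1}--\ref{a4} hold, let $\kappa$ be large enough in terms of $C,r,C_w$, and let $K>K_{\min}^2$. With probability at least $1-(4K+2)\delta$, Algorithm~1 satisfies the following.
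\begin{enumerate}
\item[(a)] $\Reg(K)\le\big(c\lambda^{-1}H^2\sqrt{mK}+e^{cH}K_{\min}\big)\,\ell^2$.
\item[(b)] If $\|M_*\|\le1$ and the warm-up is exploratory, then $\Reg(K)\le c\lambda^{-1}H^2\sqrt{mK}\,\ell^2$.
\end{enumerate}
\end{theorem}

Note that $H^2m^{1/2}=(H^{5/2})^{2/3}(m^{3/2}H)^{1/3}\le H^{5/2}+m^{3/2}H$ and $K_{\min}\lesssim(H\ell/\lambda)^4$. So (a) gives \eqref{eq:wy} for every system once $K\ge e^{cH}$, and (b) gives it for all $K>K_{\min}^2$.

We may assume $(4K+2)\delta<1$. Then $\ell\ge\log(m/\delta)\ge1$, $K_{\min}\ge32$ and $\log(HK)\le2\ell$. We use three deterministic scales and two random quantities:
\begin{gather*}
g_k:=\frac1\lambda\sqrt{\frac{H\ell}k},\qquad \beta:=Hkg_k^2=\frac{H^2\ell}{\lambda^2},\qquad \Gamma:=mH\ell,\\
\gamma_k:=1+\frac{\|Z_k\|_F^2}{Hk},\qquad U_k:=I+\Pi_*Z_kZ_k^\top\Pi_*.
\end{gather*}
By \eqref{eq:basic}, $\ell\le\Gamma\le\beta$. The number $\gamma_k\in[1,\rho]$ measures the average size of the past data, and $g_k\|Z_k\|\le\gamma_k\sqrt\beta$. The matrix $U_k-I$ has rank at most $m+d_u$, so
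\begin{equation}\label{eq:det}
\log\det U_k\le(m+d_u)\log(1+HK\rho)\lesssim\Gamma\qquad(k\le K+1).
\end{equation}
For $K_{\min}<k\le K$, the denominator of $G_k$ lies between $k\lambda(1-2^{-1/4}-C_{\max}g_k)$ and $k\lambda$. Since $m^2\ell\le\beta$, this gives
\begin{equation}\label{eq:radii}
G_k\gtrsim g_k\ \text{ and }\ \beta_k\gtrsim\beta;\qquad
G_k\lesssim g_k\ \text{ and }\ \beta_k\lesssim\beta\quad\text{if }C_{\max}g_k\le\tfrac1{10}.
\end{equation}
The last condition holds for all $k\ge50K_{\min}$.

\subsection{Part I: The Position of $M_*$ Relative to $\cC^{(k)}$}

Both estimates of this part come from one inequality, proved in Appendix~\ref{app:sn}.

\begin{lemma}\label{lem:sn}
Let $\xi_1,\dots,\xi_T$ be martingale differences in a Euclidean space, with $|\xi_t|\le1$. Let $\phi_1,\dots,\phi_T\in\R^n$ be predictable. Let $\Xi$ and $\Phi$ be the matrices with these columns, and let $\Lambda\succ0$ be deterministic. With probability at least $1-\delta$, for all $v\in\R^n$,
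\[
|\Xi\Phi^\top v|^2\le\Big(\log\det(I+\Phi^\top\Lambda^{-1}\Phi)+2\log\tfrac1\delta\Big)\big(|\Phi^\top v|^2+v^\top\Lambda v\big).
\]
\end{lemma}

\textbf{Part Ia: the projection.}
Taking $n=1$ and matrix-valued $\xi_t$ bounds the PCA error (Appendix~\ref{app:pca}).

\begin{lemma}\label{lem:pca}
For each $k\in(K_0,K]$, with probability at least $1-\delta$, we have $\|P_k-P_*\|\lesssim\gamma_kg_k$.
\end{lemma}

\textbf{Part Ib: the regression.}
Lemma~\ref{lem:sn} holds for all $v$ at once, so $v$ may be taken in the random range of $\Pi_k$. The choice $\Lambda=\Pi_*+g_k^{-2}(I-\Pi_*)$ gives the next lemma (Appendix~\ref{app:conf}).

\begin{lemma}\label{lem:conf}
There are a constant $c_0$, independent of $\kappa$, and an event $\mathcal E$ of probability at least $1-2K\delta$ with the following property. On $\mathcal E$, for all $k\in(K_0,K]$, the bound of Lemma~\ref{lem:pca} holds and $f_k(M_*)\le c_0\gamma_k^2$.
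\end{lemma}

From now on fix $\kappa\ge c_0(2+c_1)^2$. On $\mathcal E$, we then have $M_*\in\cC^{(k)}$ whenever $\gamma_k\le2+c_1$.

\subsection{Part II: The Regret under $\mathcal E$}

Let $\E_k$ denote expectation given the first $k-1$ episodes and $x_{k,1}$. We compare the prediction error of an episode with the novelty of its data:
\[
\varepsilon_k:=\min\Big\{1,\ \sum_{h<H}|\Delta_kz_{k,h}|^2\Big\},\qquad
q_k:=\min\Big\{1,\ \frac1k+\sum_{h<H}|U_k^{-1/2}\Pi_*z_{k,h}|^2\Big\}.
\]
The next three statements are proved in Appendix~\ref{app:regret}.

\begin{lemma}\label{lem:pred}
On $\mathcal E$, if $k\in(K_0,K]$ and $C_{\max}g_k\le\frac1{10}$, then
\[
\|\Delta_k(I-\Pi_*)\|\lesssim\gamma_k^2g_k\qquad\text{and}\qquad\|\Delta_kU_k^{1/2}\|\lesssim\gamma_k^2\sqrt\beta.
\]
Consequently $\varepsilon_k\lesssim\gamma_k^4\beta q_k$ for every outcome of episode $k$.
\end{lemma}

\begin{lemma}\label{lem:pot}
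We always have $\sum_{k\le K}q_k\lesssim\Gamma$. On an event $\mathcal E'$ of probability at least $1-\delta$, also $\sum_{k\le K}\E_kq_k\lesssim\Gamma$.
\end{lemma}

\begin{proposition}\label{prop}
Let $b\ge1$ and $k_0\ge K_0$. Suppose that $\mathcal E\cap\mathcal E'$ occurs, and that
\begin{enumerate}
\item[(i)] for each $k\le K$, every outcome of episode $k$ has $|z_{k,h}|^2\le b$ for all $h<H$;
\item[(ii)] for each $k\in(k_0,K]$, we have $\gamma_k\le2+c_1$ and $C_{\max}g_k\le\frac1{10}$.
\end{enumerate}
Then $\Reg(K)\lesssim\sqrt{HK\beta\Gamma}+Hb\,(k_0+\beta\Gamma)$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm}]
Work on $\mathcal E\cap\mathcal E'$. We have
\begin{equation}\label{eq:sizes}
\sqrt{HK\beta\Gamma}=\lambda^{-1}H^2\sqrt{mK}\,\ell,\qquad H\beta\Gamma\le K_{\min}\ell^2,\qquad K_0\le K_{\min}\ell,\qquad K_{\min}\le\sqrt K.
\end{equation}
It remains to choose $b$ and $k_0$ in Proposition~\ref{prop}.

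(a) Call episode $k$ exceptional if $k\le50K_0$ or $\varepsilon_k=1$. By Lemmas~\ref{lem:pred} and~\ref{lem:pot} and $\gamma_k\le\rho$, at most $N:=50K_0+c\rho^4\beta\Gamma$ episodes are exceptional. In the others, $|z_{k,h}|^2\le c_1$ by Lemma~\ref{lem:bdd}(iii). Hence $\gamma_k\le1+c_1+\rho N/k$. Proposition~\ref{prop} applies with $b=\rho$ and $k_0=\rho N$, and \eqref{eq:sizes} gives (a).

(b) If $H$ is below a given constant, (b) follows from (a) and $K_{\min}\le\sqrt K$. So assume that $H$ exceeds a large constant. For $k>K_0$, the inequality $K_0\ge H^3\ell/\lambda^3$ gives
\[
g_k\le1/H,\qquad\sqrt{K_0\ell}\le K_0\lambda/H,\qquad\beta\le K_0\lambda/H.
\]
In particular $C_{\max}g_k\le\frac1{10}$.

The vectors $\Pi_*z_{j,1}$, $j\le K_0$, are independent and bounded by a constant. Their second moments are $\succeq c^{-1}\lambda\Pi_*$, because $d_u\lesssim1/\lambda$. Apply Lemma~\ref{lem:sn} to their centered outer products, divided by a constant, with $\phi_t=1$ and $\Lambda=K_0$. With probability at least $1-\delta$, the sum of the outer products is within $c\sqrt{K_0\ell}$ of its mean. As $H$ is large, it follows that $U_k\succeq c^{-1}K_0\lambda\Pi_*$ for all $k>K_0$.

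We show by induction on $k$ that every outcome of episode $k$ has $|z_{k,h}|^2\le c_1$. For $k\le K_0$ this is Lemma~\ref{lem:bdd}(iv). For $k>K_0$, the induction hypothesis gives $\gamma_k\le1+c_1$, so Lemma~\ref{lem:pred} gives
\[
\|\Delta_k\|^2\lesssim g_k^2+\frac{\beta}{K_0\lambda}\le\frac2H.
\]
As $H$ is large, $|\Delta_kz|\le1$ whenever $|z|^2\le c_1$. Lemma~\ref{lem:bdd}(iii), applied for $h=1,2,\dots$ in turn, completes the induction. Proposition~\ref{prop} now applies with $b=1+c_1$ and $k_0=K_0$, and \eqref{eq:sizes} gives (b).

The total failure probability is at most $(2K+2)\delta$.
\end{proof}

\section{Conclusion}

The regret bound of Wang and Yang needs no concentration theory for random subspaces. The PCA error enters through a single norm bound, and the rest is the standard analysis of optimism with a regularizer adapted to the true subspace. When $\lambda$ has its largest possible order $1/m$, Theorem~\ref{thm} gives the rate $m^{3/2}\sqrt K$ with no dependence on $m$ hidden in $\lambda$.

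\appendix

\section{Boundedness Results (Lemma~\ref{lem:bdd})}\label{app:bdd}

(i) By \eqref{eq:ric}, $\|\cK_h\|\le C^3\|\Psi_{h+1}\|$. In particular $\|\cK_{H-1}\|\le C^4$. Using this one gain at every step contracts the noiseless state by a factor $r$ per step. The optimal cost is no larger than the cost of this policy, so $\|\Psi_h\|\le C(1+C^8)/(1-r^2)$. This bounds every $\cK_h$ in turn.

(ii) By (i), every control satisfies $|u_{k,h}|\lesssim1+|x_{k,h}|$. So $1+|x_{k,h}|$ grows by at most a constant factor per step.

(iii) Since $\tM_k\in\cC_*$, we have $|\tM_kz_{k,i}|\le r|x_{k,i}|$. The identity $x_{k,i+1}=\tM_kz_{k,i}-\Delta_kz_{k,i}+w_{k,i}$ gives $|x_{k,i+1}|\le r|x_{k,i}|+2$ for $i<h$. Hence $|x_{k,h}|\le2/(1-r)$, and (i) bounds the control.

(iv) For a unit vector $v$, put $s=|B_*^\top v|\in[0,1]$. The bounds $\|M_*\|\le1$ and $\|A_*+B_*\cK_1(M_*)\|\le r$ give
\[
|A_*^\top v|\le\min\{\sqrt{1-s^2},\ r+cs\}.
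\]
The maximum of the right side over $s\in[0,1]$ is a constant $r'<1$, so $\|A_*\|\le r'$. In the warm-up, therefore, $|x_{k,h+1}|\le r'|x_{k,h}|+C+1$ and $|u_{k,h}|\le C$. \qed

\section{The Self-normalized Inequality (Lemma~\ref{lem:sn})}\label{app:sn}

Put $S_t=\sum_{i\le t}\xi_i\phi_i^\top$, $\Lambda_t=\Lambda+\sum_{i\le t}\phi_i\phi_i^\top$ and $N_t=\tr(S_t\Lambda_t^{-1}S_t^\top)$. The quantities $a=S_{t-1}\Lambda_{t-1}^{-1}\phi_t$ and $s=\phi_t^\top\Lambda_{t-1}^{-1}\phi_t$ are predictable. The rank-one update formulas for the inverse and the determinant give
\[
N_t-N_{t-1}=\frac{2\langle a,\xi_t\rangle-|a|^2+s|\xi_t|^2}{1+s},\qquad\frac{\det\Lambda_t}{\det\Lambda_{t-1}}=1+s.
\]
Hoeffding's lemma says that $\E e^Y\le e^{\theta^2/2}$ if $\E Y=0$ and $|Y|\le\theta$. So, given the past, $\exp\frac{2\langle a,\xi_t\rangle-|a|^2}{2(1+s)}$ has mean at most $1$. Also $\frac s{1+s}\le\log(1+s)$. Hence $e^{N_t/2}(\det\Lambda/\det\Lambda_t)^{1/2}$ is a supermartingale starting at $1$. By Markov's inequality, with probability at least $1-\delta$,
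\[
N_T\le\log\frac{\det\Lambda_T}{\det\Lambda}+2\log\frac1\delta=\log\det(I+\Phi^\top\Lambda^{-1}\Phi)+2\log\frac1\delta.
\]
Finally, $|S_Tv|^2\le N_T\,v^\top\Lambda_Tv$ for all $v$. \qed

\section{Projection Error Analysis (Lemma~\ref{lem:pca})}\label{app:pca}

List the columns $x=y+w$ of $X_{k-1}$ in time order. For a starting state, the mean of $xx^\top$ given the past is $\E yy^\top$ plus a multiple of $I$; put $\phi=2$. For any other state $y$ is predictable, and this mean is $yy^\top+\sigma^2I$; put $\phi=2+2|y|$. In both cases $xx^\top$ differs from its conditional mean by $\phi\,\xi$, where $\xi$ is a martingale difference with $\|\xi\|_F\le1$. Summing gives
\[
X_{k-1}X_{k-1}^\top=D+\tau I+E,\qquad D=P_*DP_*\succeq(k-2)\lambda P_*,\qquad E=\sum_t\phi_t\xi_t,
\]
for a scalar $\tau$. Since $|y|\le|x|+1$, we have $\sum_t\phi_t^2\lesssim\gamma_kHk$. Lemma~\ref{lem:sn} with $n=1$ and $\Lambda=Hk$ gives, with probability at least $1-\delta$,
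\[
\|E\|_F^2\lesssim\big(\log(1+c\gamma_k)+\ell\big)\gamma_kHk\lesssim\gamma_k^2Hk\ell.
\]

The matrix $D$ is positive semidefinite of rank $m$. By Weyl's inequality, adding $E$ moves each ordered eigenvalue by at most $\|E\|$. So the last $d-m$ eigenvalues of $D+E$ have modulus at most $\|E\|$, and $I-P_k$ projects onto their eigenvectors. Thus $\|(I-P_k)(D+E)\|\le\|E\|$, and $\|(I-P_k)D\|\le2\|E\|$.

Orthogonal projections of equal rank satisfy $\|P-P'\|=\|(I-P)P'\|$ \citep[Section~2.5]{gvl}. Since $P_*=DD^\dagger$, we conclude that
\[
\|P_k-P_*\|=\|(I-P_k)DD^\dagger\|\le\frac{2\|E\|}{(k-2)\lambda}\lesssim\gamma_kg_k.
\]
The constant does not involve $\kappa$. \qed

\section{Proof of Lemma~\ref{lem:conf}}\label{app:conf}

Fix $k$ and drop it from $Z_k$, $W_k$, $V_k$, $g_k$ and $\gamma_k$. Let $\Lambda=\Pi_*+g^{-2}(I-\Pi_*)$, so that
\[
Z^\top\Lambda^{-1}Z=Z^\top\Pi_*Z+g^2Z^\top(I-\Pi_*)Z.
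\]
For $S,S'\succeq0$, concavity gives $\log\det(I+S+S')\le\log\det(I+S)+\tr S'$. By \eqref{eq:basic} and \eqref{eq:det},
\[
\log\det(I+Z^\top\Lambda^{-1}Z)\le\log\det U_k+g^2Hk\lesssim\beta.
\]
By Lemma~\ref{lem:sn}, with probability at least $1-\delta$,
\begin{equation}\label{eq:noise}
|WZ^\top v|^2\lesssim\beta\,\big(|Z^\top v|^2+v^\top\Lambda v\big)\qquad\text{for all }v.
\end{equation}
Let $\mathcal E$ be the event that \eqref{eq:noise} and the bound of Lemma~\ref{lem:pca} hold for every $k\in(K_0,K]$. We work on $\mathcal E$.

First, $M_k(I-\Pi_k)=0$. So $(M_*-M_k)(I-\Pi_k)=M_*(\Pi_*-\Pi_k)$, which has norm $\lesssim\gamma g$.

Second, $\|(M_*-M_k)V^{1/2}\|$ is the supremum of $|(M_*-M_k)Vv|$ over those $v$ in the range of $\Pi_k$ with $v^\top Vv=|Z^\top v|^2+|v|^2\le1$. For such $v$, the definition of $M_k$ gives
\[
(M_*-M_k)Vv=M_*v+(M_*\Pi_k-P_kM_*)ZZ^\top v-P_kWZ^\top v.
\]
We bound the three terms.
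\begin{itemize}
\item The first has norm at most $C$.
\item We have $M_*\Pi_k-P_kM_*=M_*(\Pi_k-\Pi_*)+(P_*-P_k)M_*$. So the second has norm $\lesssim\gamma g\|Z\|\le\gamma^2\sqrt\beta$.
\item We have $|(I-\Pi_*)v|=|(\Pi_k-\Pi_*)v|\lesssim\gamma g$, hence $v^\top\Lambda v\lesssim\gamma^2$. By \eqref{eq:noise}, the third has norm $\lesssim\gamma\sqrt\beta$.
\end{itemize}
The lower bounds in \eqref{eq:radii} now give $f_k(M_*)\lesssim\gamma^2$. No constant here involves $\kappa$. \qed

\section{Proofs for Part II}\label{app:regret}

\begin{proof}[Proof of Lemma~\ref{lem:pred}]
By Lemma~\ref{lem:conf} and \eqref{eq:choice}, both $f_k(M_*)$ and $f_k(\tM_k)$ are $\lesssim\gamma_k^2$. The triangle inequality and \eqref{eq:radii} give
\[
\|\Delta_k(I-\Pi_k)\|\lesssim\gamma_k^2g_k,\qquad\|\Delta_k\Pi_kZ_k\|\le\|\Delta_kV_k^{1/2}\|\lesssim\gamma_k^2\sqrt\beta.
\]
Since $\|\Delta_k\|\le2C$, we have $\|\Delta_k(\Pi_k-\Pi_*)\|\lesssim\gamma_kg_k$. Also $g_k\|Z_k\|\le\gamma_k\sqrt\beta$. Therefore $\|\Delta_k(I-\Pi_*)\|\lesssim\gamma_k^2g_k$ and $\|\Delta_k\Pi_*Z_k\|\lesssim\gamma_k^2\sqrt\beta$. The inequality $\|\Delta_kU_k^{1/2}\|^2\le\|\Delta_k\|^2+\|\Delta_k\Pi_*Z_k\|^2$ gives the second claim.

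These matrices are fixed before the controls of episode $k$ are played. For any outcome of the episode, split $z_{k,h}$ along $\Pi_*$ and use \eqref{eq:basic} to get
\[
|\Delta_kz_{k,h}|^2\lesssim\gamma_k^4\big(\beta\,|U_k^{-1/2}\Pi_*z_{k,h}|^2+g_k^2\big).
\]
Sum over $h$, and use $Hg_k^2=\beta/k$ and $\gamma_k^4\beta\ge1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:pot}]
Let $p_k=\sum_{h<H}|U_k^{-1/2}\Pi_*z_{k,h}|^2$. Since $\det(I+S)\ge1+\tr S$ for $S\succeq0$, we have $\det U_{k+1}\ge(1+p_k)\det U_k$. Also $q_k\le1/k+2\log(1+p_k)$. By \eqref{eq:det},
\[
\sum_{k\le K}q_k\le1+\log K+2\log\det U_{K+1}\lesssim\Gamma.
\]
Next, $e^{-q}\le1-q/2$ on $[0,1]$, so $\E_ke^{-q_k}\le e^{-\E_kq_k/2}$. Hence $\exp\sum_{k\le K}(\frac12\E_kq_k-q_k)$ has mean at most $1$. By Markov's inequality, $\sum_k\E_kq_k\le2\sum_kq_k+2\ell$ with probability at least $1-\delta$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop}]
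By hypothesis (i), each episode $k\le k_0$ has regret $\lesssim Hb$. Let $k>k_0$. By hypothesis (ii), $M_*\in\cC^{(k)}$, so $J^*(\tM_k,x_{k,1})\le J^*(M_*,x_{k,1})$.

Write $F_h(x)=x^\top\Psi_h(\tM_k)x$. By \eqref{eq:ric}, step $h<H$ costs $F_h(x_{k,h})-F_{h+1}(\tM_kz_{k,h})$, and the last state costs $F_H(x_{k,H})$. Moreover,
\[
\E_kF_{h+1}(x_{k,h+1})=\E_kF_{h+1}(M_*z_{k,h})+\sigma^2\tr\Psi_{h+1}(\tM_k).
\]
Summing over $h$, we find that the regret of episode $k$ is at most
\[
J^{\pi_k}(M_*,x_{k,1})-J^*(\tM_k,x_{k,1})
=\E_k\sum_{h<H}\big(F_{h+1}(M_*z_{k,h})-F_{h+1}(\tM_kz_{k,h})\big)
\lesssim\E_k\sum_{h<H}|z_{k,h}|\,|\Delta_kz_{k,h}|,
\]
where the last step uses Lemma~\ref{lem:bdd}(i). If $\varepsilon_k<1$, the last sum is $\lesssim\sqrt{H\varepsilon_k}$, by Lemma~\ref{lem:bdd}(iii) and Cauchy--Schwarz. If $\varepsilon_k=1$, it is $\lesssim Hb$. By Jensen's inequality, the regret of the episode is
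\[
\lesssim\sqrt{H\,\E_k\varepsilon_k}+Hb\,\E_k\varepsilon_k.
\]
Lemmas~\ref{lem:pred} and~\ref{lem:pot} with hypothesis (ii) give $\sum_{k_0<k\le K}\E_k\varepsilon_k\lesssim\beta\Gamma$. Cauchy--Schwarz over $k$ finishes the proof.
\end{proof}

\section{Necessity of the Burn-in Term}\label{app:example}

Take $d=m=d_u=1$, $A_*=2$, $B_*=1$, $Q_h=3$ and $R_h=1$. Let the noise be uniform on $\{\pm\frac14\}$ and let $y_{k,1}$ be uniform on $\{\pm\frac12\}$. Then $3\le\Psi_h\le7$, $|\cK_h|\le2$ and $A_*+B_*\cK_h=2/(1+\Psi_{h+1})\le\frac12$. For $(A,B)$ near $(2,1)$, the Riccati map $\Psi\mapsto3+A^2\Psi/(1+B^2\Psi)$ is smooth in $(A,B)$ and is a $\frac12$-contraction of $[3,8]$. So $\cK_h$ is Lipschitz near $M_*$, uniformly in $H$. Thus Assumptions~1--4 of \citet{wy} hold in full, with $r=\frac12$, $C_w=\lambda=\frac14$ and constants independent of $H$.

In the first warm-up episode, $x_{1,H}$ is $2^{H-2}w_{1,1}$ plus a term independent of $w_{1,1}$. The expected cost of this episode is therefore at least $4^{H-4}$, while the optimal cost is at most $7H$. Every episode has nonnegative regret, so $\Reg(K)\ge4^{H-4}-7H$ always.

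Now take $K=H^9$ and $\delta=K^{-2}$. For large $H$, we have $K>K_{\min}^2$ and $(4K+2)\delta<1$, yet \eqref{eq:wy} is polynomial in $H$. So under these assumptions alone, \eqref{eq:wy} cannot hold for all $K>K_{\min}^2$ with a constant independent of $H$. The exponential factor in the second term of Theorem~\ref{thm}(a) cannot be removed.

\end{document}
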